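# Totally unimodular demand: a firm has at most two technology trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang (2023) proved that a stable many-to-one matching exists when the firms' demand type is totally unimodular, and gave preferences over a technology tree with specialists as an example. We show that, for an individual firm, this example is almost the general case. A firm's demand type is totally unimodular if and only if the teams it may hire come from one such tree, or from two such trees joined in a specific way along its favorite team. The firm then has at most $n+1$ teams on $n$ workers, and the bound remains linear in $n$ when subdeterminants are only bounded by a constant. We apply the classification to computing stable matchings and to markets in which workers care about their colleagues.

## 1 Introduction

Since Gale and Shapley (1962), most existence results for stable matchings have assumed that workers are substitutes. Huang (2023) (henceforth, H23) found a sufficient condition that allows complements. A firm's *demand type* collects the vectors by which its choice changes when more workers become available. If the vectors of all firms form a totally unimodular matrix, a stable matching exists whatever the workers prefer. H23 illustrated the condition with firms that choose one team from a technology tree in which each worker takes part in a single upgrade.

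This paper asks which other firms satisfy the condition. There are some. The preference

$$f_1:\ \{w_1,w_2\}\succ\{w_1\}\succ\{w_2\}\succ\emptyset \tag{1.1}$$

appears in H23 and has a totally unimodular demand type, although its teams lie on no such tree. However, suppose that the firm acquires one more option:

$$f_2:\ \{w_1,w_2\}\succ\{w_1\}\succ\{w_2\}\succ\{w_3\}\succ\emptyset. \tag{1.2}$$

The demand type now contains $(1,0,-1)$, $(0,1,-1)$ and $(1,1,0)$, whose determinant is $2$.

Firm $f_1$ can assemble its favorite team in two ways, starting from either worker. We prove that this is the only kind of departure from a technology tree that total unimodularity permits. Apart from its favorite team $C$, a firm's teams must fall into at most two groups. Each group, together with $C$, comes from a technology tree with specialists, and teams $L,R$ from different groups satisfy

$$L\cap R\subseteq C\subseteq L\cup R.$$

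These conditions are also sufficient. It follows that one firm's demand type is totally unimodular as soon as its minors of order two and three are $0$ or $\pm1$. It also follows that the only substitutable firms covered by H23 are unit-demand firms and firms with exactly the three teams in (1.1).

Part of this rigidity survives when minors may be as large as $\Delta$. A firm then has at most $10\Delta^6n$ teams. Moreover, a family of teams whose pairwise differences all occur in the demand type, up to sign, is covered by $2\Delta^3$ technology trees.

The classification has two consequences for markets. First, it gives an exact reduction of H23's markets to unimodular hypergraphs. Combined with an algorithm of Chandrasekaran and Kalathur (2026), the reduction finds a stable matching in polynomial time whenever the market's demand type is a network matrix. Second, H23's existence theorem extends to workers with arbitrary preferences over colleagues, provided that no firm has disjoint teams in its two groups. Every firm that does have such teams causes nonexistence in some two-firm market with the same demand type.

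### 1.1 Related literature

Demand types were introduced by Baldwin and Klemperer (2019) for markets with transfers. The work closest to ours is H23, whose Theorem 2 shows that technology trees with specialists yield network matrices. The sufficiency part of our classification adapts that argument, and the converse is our main contribution.

Later papers gave further sufficient conditions. Huang (2022a) studied balanced families of acceptable sets. Huang (2022b) showed that total unimodularity excludes certain odd cycles from a firm-worker hypergraph. Huang (2023b) generalized technology trees to teams of leaders and followers. Our aim is instead to determine what an existing condition contains. In this respect the paper resembles Echenique (2012), who showed that matching with substitutable contracts can be embedded in matching with salaries.

Stable matchings in unimodular hypergraphs exist by Scarf's lemma (Scarf, 1967; Aharoni and Fleiner, 2003; Biró, Csáji and Schlotter, 2025). Finding one is PPAD-complete (Csáji, 2026), but takes polynomial time in network hypergraphs (Chandrasekaran and Kalathur, 2026). Our reduction borrows a tie-breaking rule from Kominers (2010) and the decomposition of a firm into single-team firms from Huang (2022a). The classification tells us which firms to decompose. For preferences over colleagues, see Echenique and Yenmez (2007) and Pycia (2012).

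General bounds on the number of columns of a matrix with bounded minors are quadratic in the number of rows (Heller, 1957; Lee et al., 2023). Our bounds are linear because the columns come from one preference order.

Section 2 states the model and the structure theorems. Section 3 explains the method, and Section 4 gives the applications. All proofs are in the Appendix.

## 2 Model

### 2.1 Preliminaries

There is a finite set $F$ of firms and a set $W$ of $n$ workers. Each worker $w$ has a strict preference $\succ_w$ over the firms and unemployment. Each firm $f$ has a strict preference $\succ_f$ over $2^W$, and $Ch_f(S)$ is its best subset of $S$.

A matching $\mu$ gives disjoint sets $\mu(f)$ to the firms, and $\mu(w)$ denotes the assignment of worker $w$. It is *individually rational* if no worker prefers unemployment and $Ch_f(\mu(f))=\mu(f)$ for every $f$. It is *stable* if, in addition, there is no pair $(f,S)$ with $S\succ_f\mu(f)$ and $f\succeq_w\mu(w)$ for all $w\in S$.

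A **team** of $f$ is a nonempty set $A$ with $Ch_f(A)=A$. Thus the teams are the nonempty sets that $f$ ever chooses. We ignore firms with no team. The **favorite team** is $C=Ch_f(W)$. No other team contains $C$.

### 2.2 Demand type and technology trees

We identify sets with their indicator vectors, so $A-B$ is a vector and $A\setminus B$ is a set. Following H23, the **demand type** of $f$ is

$$\mathcal D_f=\{Ch_f(S)-Ch_f(S'):S'\subset S\subseteq W\}\setminus\{\mathbf 0\}.$$

The demand type of the market is $\mathcal D=\bigcup_f\mathcal D_f$. We regard these sets as matrices with one row for each worker.

A matrix is **totally unimodular** if all its minors are $0$ or $\pm1$. It is a **network matrix** if its rows are the arcs of a directed tree and each column is the signed indicator vector of a path in that tree. Forward arcs get $+1$ and backward arcs get $-1$. Network matrices are totally unimodular, and a representing tree can be found in polynomial time (Schrijver, 1986, Chapters 19 and 20).

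A *technology tree with specialists* is a rooted tree whose edges, called upgrades, are labelled by the blocks of a partition of $W$. A vertex $v$ requires the set $W^v$ of workers on the route from the root to $v$. A family of nonempty sets is a **tree family** if all its members have the form $W^v$ in one such tree.

**Definition 1.** A firm is a **tree firm** if its teams form a tree family. It is a **forked firm** if its teams other than the favorite team $C$ can be divided into two nonempty *wings* $\mathcal L$ and $\mathcal R$ such that

1. $\mathcal L\cup\{C\}$ and $\mathcal R\cup\{C\}$ are tree families, and
2. $L\cap R\subseteq C\subseteq L\cup R$ for all $L\in\mathcal L$ and $R\in\mathcal R$.

Up to sets that are never chosen, tree firms are the firms of H23's application. The firm in (1.1) is the smallest forked firm.

### 2.3 Structure theorems

**Theorem 1.** *For any firm $f$, the following are equivalent.*

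* *(a) $\mathcal D_f$ is totally unimodular.*
* *(b) Every minor of $\mathcal D_f$ of order two or three is $0$ or $\pm1$.*
* *(c) $f$ is a tree firm or a forked firm.*
* *(d) $\mathcal D_f$ is a network matrix.*

The theorem applies to every firm in a market with totally unimodular $\mathcal D$. Different firms may use different trees, so $\mathcal D$ itself need not be a network matrix. Indeed, firms with one team each can generate any collection of nonzero $0$-$1$ vectors.

Recall that $f$ is *substitutable* if $w\in Ch_f(S)$ and $w\in S'\subseteq S$ imply $w\in Ch_f(S')$.

**Corollary 1.** *Suppose that $\mathcal D_f$ is totally unimodular.*

* *(a) Firm $f$ has at most $n+1$ teams. The bound is attained for every $n\ge2$.*
* *(b) If $f$ is substitutable, then either all its teams are singletons, or its teams are exactly $\{a\},\{b\},\{a,b\}$ for two workers $a,b$.*

We next allow larger minors. Call a family $\mathcal S$ of teams, possibly of different firms, **fully compared** if $A-B\in\mathcal D$ or $B-A\in\mathcal D$ for all distinct $A,B\in\mathcal S$. This holds, for example, when the firms' preferences range over all rankings of subsets of a common menu $\mathcal S$, as H23's application allows.

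**Theorem 2.** *Let $\Delta$ be a positive integer.*

* *(a) If all minors of $\mathcal D_f$ have absolute value at most $\Delta$, then $f$ has at most $10\Delta^6n$ teams.*
* *(b) If all minors of $\mathcal D$ have absolute value at most $\Delta$, then every fully compared family is a union of at most $2\Delta^3$ tree families. For $\Delta=1$, it is a single tree family.*

In part (b), at least $(\Delta-1)/2$ tree families can be necessary; see Section 5.3. For $\Delta\ge2$, we do not know whether the teams of an arbitrary single firm can be covered by a number of trees that depends only on $\Delta$.

## 3 Method

### 3.1 Comparisons and crossing workers

Fix a firm and omit its subscript. For distinct sets $A,B$, each a team or empty, write $A\rhd B$ if $Ch(A\cup B)=A$. The two sets are **compared** if $A\rhd B$ or $B\rhd A$, and they are **apart** otherwise.

Two workers $a,b$ **cross** in a family if one member contains $a$ but not $b$, another contains $b$ but not $a$, and a third contains both.

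**Lemma 1.** *A family of nonempty sets is a tree family if and only if no two workers cross in it.*

**Lemma 2.** *For any firm $f$:*

* *(a) $\mathcal D_f=\{A-B:A\rhd B\}$. In particular, $\mathcal D_f$ contains every team $A$, and it contains $C-A$ if $A\ne C$.*
* *(b) If teams $A,B$ are apart, then the team $J=Ch(A\cup B)$ contains some $a\in A\setminus B$ and some $b\in B\setminus A$. These two workers cross.*

It follows that any two teams of a tree firm are compared.

The proof of Theorem 1 rests on the fact that both $\emptyset$ and $C$ are compared with everything else. These comparisons supply enough columns to turn almost any crossing into a minor equal to $\pm2$. We show in turn that crossing workers belong to $C$, that teams which are apart cover $C$, and that the pairs of teams which are apart form a complete bipartite graph. The two sides of this graph are the wings.

### 3.2 Illustrative example

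**Example 1.** Consider the preference

$$\{w_1,w_2,w_3\}\succ\{w_2,w_3,w_5\}\succ\{w_1,w_4\}\succ\{w_1,w_2\}\succ\{w_2,w_3\}\succ\{w_1\}\succ\emptyset.$$

The firm is forked. One wing consists of $\{w_1\}$, $\{w_1,w_2\}$ and $\{w_1,w_4\}$. The other consists of $\{w_2,w_3\}$ and $\{w_2,w_3,w_5\}$. Place the workers on the directed tree

$$p_0\xrightarrow{w_1}p_1\xrightarrow{w_2}p_2\xrightarrow{w_3}p_3,\qquad p_1\xrightarrow{w_4}q,\qquad r\xrightarrow{w_5}p_1.$$

The favorite team is the path from $p_0$ to $p_3$. The first wing consists of paths that start at $p_0$, and the second of paths that end at $p_3$. Within a wing, the difference of two teams is again a signed path.

A difference across wings need not be a path, but it never enters the demand type. Whenever teams from both wings are available, so is the favorite team.

### 3.3 Larger determinants

For Theorem 2(a), we use the freedom to represent a team $A$ by either of the columns $A$ and $A-C$. A long minimal linear dependence among teams would then produce a large minor. Hence all minimal dependences are short, which limits the number of teams.

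For Theorem 2(b), we repeatedly split the family according to two crossing workers. Each split halves the bound on the minors of the differences within a part, so the process stops quickly. We then cover each remaining part by at most $2\Delta$ trees.

## 4 Application

### 4.1 Computing a stable matching

A *hypergraph market* consists of agents and of edges, which are sets of agents. Parallel edges are allowed. Each agent strictly ranks the edges containing her and prefers all of them to being unmatched. A set of disjoint edges is *stable* if no other edge is preferred by all its members to what they have.

Suppose that $\mathcal D$ is totally unimodular, so that every firm is a tree firm or a forked firm. We define a hypergraph market $H$ whose agents are the workers and the tree firms.

There is an edge $e(f,A)$ for every firm $f$ and every team $A$ of $f$ whose members all prefer $f$ to unemployment. This edge is $A\cup\{f\}$ if $f$ is a tree firm, and it is $A$ if $f$ is forked. Tree firms keep their preferences. Workers rank edges by the firm, and break ties within a firm by that firm's preference.

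**Theorem 3.** *Suppose that $\mathcal D$ is totally unimodular.*

* *(a) The incidence matrix of $H$ is totally unimodular, and the stable matchings of $H$ correspond one-to-one to those of the original market.*
* *(b) If $\mathcal D$ is a network matrix and firms report ranked lists of their teams, then a stable matching can be found in polynomial time.*
* *(c) If some tree firm has $n$ teams, then $\mathcal D$ is a network matrix.*

Conversely, a hypergraph market with a totally unimodular incidence matrix is a market of H23, with one single-team firm for each edge. The two search problems are therefore equivalent. By Csáji (2026), part (b) cannot be extended to all totally unimodular demand types unless PPAD problems are solvable in polynomial time.

### 4.2 Preferences over colleagues

Now let each worker strictly rank unemployment and the pairs $(f,A)$, where $A$ is a team of $f$ that contains her. Each firm employs one of its teams or nobody. A matching is *stable with colleagues* if no worker prefers unemployment and no such pair $(f,A)$ is preferred by $f$ and by all workers in $A$.

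Call a forked firm **split** if some $L\in\mathcal L$ and $R\in\mathcal R$ are disjoint. The firms in (1.1) and Example 1 are split. The forked firm with teams $\{a,b,c\}$, $\{a,b\}$ and $\{b,c\}$ is not.

**Theorem 4.**

* *(a) If $\mathcal D$ is totally unimodular and no firm is split, then a matching that is stable with colleagues exists for all preferences of the workers.*
* *(b) Every split firm $f$ belongs to a two-firm market with $\mathcal D=\mathcal D_f$ in which no matching is stable with colleagues.*

## 5 Appendix

### 5.1 Proofs of the lemmata

*Proof of Lemma 1.* Let $T_w$ be the set of members that contain $w$. No two workers cross exactly when any two of the sets $T_w$ are nested or disjoint. In a tree family, $T_w$ consists of the members below the upgrade of $w$, so this property holds.

Conversely, suppose that it holds. Create a root and one vertex for each distinct nonempty set $T$ among the $T_w$. The parent of $T$ is the smallest such set strictly containing it, or the root if there is none. Label the upgrade into $T$ by $\{w:T_w=T\}$. Workers in no member, if there are any, go on one additional upgrade.

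For a member $A$, the sets $T_w$ with $w\in A$ all contain $A$ and hence form a chain. If $T$ is the smallest of them, then $A=\{w:T_w\supseteq T\}=W^T$. ∎

*Proof of Lemma 2.* (a) Let $S'\subset S$, and suppose that $A=Ch(S)$ and $B=Ch(S')$ differ. Since $A\subseteq A\cup B\subseteq S$, we have $A\rhd B$. Conversely, if $A\rhd B$, take $S'=B$ and $S=A\cup B$. Finally, $A\rhd\emptyset$ for every team $A$, and $C\rhd A$ if $A\neq C$.

(b) The firm strictly prefers $J$ to both $A$ and $B$. Since $A$ and $B$ are teams, $J$ is a subset of neither. As $J\subseteq A\cup B$, the workers $a$ and $b$ exist. The teams $A,B,J$ show that they cross. ∎

### 5.2 Proofs of Theorem 1 and Corollary 1

The implications (d)⇒(a)⇒(b) are immediate.

**(b)⇒(c).** The columns $(1,-1)$ and $(1,1)$ have determinant $2$. By Lemma 2(a), this gives the following rule.

> (∗) If $A\rhd B$, then no team contains both a worker of $A\setminus B$ and a worker of $B\setminus A$.

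Each triple of vectors displayed in Steps 1–3 consists, up to sign, of columns of $\mathcal D_f$ restricted to three rows. Each has determinant $\pm2$ and therefore contradicts (b).

*Step 1: If $a$ and $b$ cross in the family of all teams, then both belong to $C$.*

Among $a$ and $b$, let the teams $A$, $B$ and $E$ contain only $a$, only $b$, and both, respectively. If $C$ contains only $a$, then $C\rhd B$ and the team $E$ violate (∗). The case in which $C$ contains only $b$ is symmetric.

Suppose that $C$ contains neither, and choose $c\in C\setminus E$. Applying (∗) to $C\rhd E$ shows that $c\notin A$ and $c\notin B$. On the rows $(a,b,c)$ we obtain

$$C-A=(-1,0,1),\qquad C-B=(0,-1,1),\qquad E=(1,1,0).$$

*Step 2: If teams $A$ and $B$ are apart, then $C\subseteq A\cup B$.*

Take $J,a,b$ as in Lemma 2(b). By Step 1, $a,b\in C$. If there is $c\in C\setminus(A\cup B)$, then on the rows $(a,b,c)$ we obtain

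$$C-A=(0,1,1),\qquad C-B=(1,0,1),\qquad J=(1,1,0).$$

*Step 3: If teams $A$ and $B$ are apart, then every team $Z\ne C$ is apart from exactly one of them.*

This is clear for $Z\in\{A,B\}$, so let $Z$ be another team. Suppose first that $Z$ is apart from both. By Step 2, the nonempty sets $C\setminus A$, $C\setminus B$ and $C\setminus Z$ are pairwise disjoint. Taking one row from each gives

$$A=(0,1,1),\qquad B=(1,0,1),\qquad Z=(1,1,0).$$

Suppose next that $Z$ is compared with both. Choose $a\in C\setminus B$ and $b\in C\setminus A$. By Step 2, $a\in A$ and $b\in B$. Rule (∗), applied with the team $C$, shows that $Z\cap C$ is nested with $A\cap C$ and also with $B\cap C$.

If $Z\cap C$ contained $A\cap C$, it would contain $a$. It would then have to contain $B\cap C$ as well, giving $C\subseteq Z$, which is impossible. By symmetry we conclude that $Z\cap C\subseteq A\cap B$. In particular, $a,b\notin Z$.

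If there is $z\in Z\cap C$, then on the rows $(a,b,z)$ we obtain

$$A=(1,0,1),\qquad B=(0,1,1),\qquad C-Z=(1,1,0).$$

Otherwise take any $z\in Z$. If $z\in A$, the teams $Z,C,A$ would make $z$ and $a$ cross, contrary to Step 1. Thus $z\notin A$, and likewise $z\notin B$. On the rows $(a,b,z)$ we obtain

$$A-Z=(1,0,-1),\qquad B-Z=(0,1,-1),\qquad C=(1,1,0).$$

*Step 4: The firm is a tree firm or a forked firm.*

By (∗), no two workers cross within a family of pairwise compared teams. Such a family is a tree family by Lemma 1. Hence $f$ is a tree firm if no two teams are apart.

Otherwise fix teams $A,B$ that are apart. Let $\mathcal L$ consist of the teams apart from $B$, and $\mathcal R$ of those apart from $A$. By Step 3, these two families partition the teams other than $C$. Step 3 also excludes three teams that are pairwise apart. So the teams in $\mathcal L\cup\{C\}$ are pairwise compared, as are those in $\mathcal R\cup\{C\}$. Both are therefore tree families.

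Let $L\in\mathcal L$ and $R\in\mathcal R$. Since $R$ is not apart from $B$, Step 3 applied to the pair $L,B$ shows that $R$ is apart from $L$. Step 2 then gives $C\subseteq L\cup R$.

Finally, suppose that $z\in(L\cap R)\setminus C$. Choose $a\in C\setminus R$, so that $a\in L$. The teams $R,C,L$ make $z$ and $a$ cross, contrary to Step 1. Thus $f$ is forked.

**(c)⇒(d).** For a tree firm, let $\mathcal L$ contain all teams other than $C$, and let $\mathcal R$ be empty. We then treat both cases together.

The sets $L\cap C$ with $L\in\mathcal L$ form a chain, since no workers cross in $\mathcal L\cup\{C\}$. Likewise, the sets $C\setminus R$ with $R\in\mathcal R$ form a chain. Moreover, $C\setminus R\subseteq L\cap C$ for all $L$ and $R$. We can therefore list $C$ as $c_1,\dots,c_k$ so that every $L\cap C$ is an initial segment and every $R\cap C$ is a final segment. Form the directed path

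$$p_0\xrightarrow{c_1}p_1\longrightarrow\cdots\xrightarrow{c_k}p_k.$$

Take a technology tree for $\mathcal L\cup\{C\}$ and discard the upgrades that none of these teams uses. Consider a subtree that branches off the route to $C$ at a vertex $v$. We have $W^v=L\cap C$ for any team $L$ in this subtree, so $W^v=\{c_1,\dots,c_i\}$ for some $i\ge0$. Attach the subtree at $p_i$. Replace each of its upgrades by a path with one arc per worker, directed away from $p_i$.

Do the same for $\mathcal R\cup\{C\}$. A subtree with $W^v=\{c_{i+1},\dots,c_k\}$ is attached at $p_i$, with its arcs directed toward $p_i$. No worker is used twice, because $L\cap R\subseteq C$. Add the workers who belong to no team as pendant arcs.

The result is a directed tree with arc set $W$. Each member of $\mathcal L\cup\{C,\emptyset\}$ is a directed path starting at $p_0$. Each member of $\mathcal R\cup\{C,\emptyset\}$ is a directed path ending at $p_k$.

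Teams in opposite wings are apart, since $Ch(L\cup R)=C$. By Lemma 2(a), every column of $\mathcal D_f$ is thus the difference of two paths with a common start or a common end. Such a difference is the signed vector of the path between the other two endpoints. ∎

*Proof of Corollary 1.* (a) In the tree just constructed, send each team of $\mathcal L\cup\{C\}$ to its last node and each team of $\mathcal R$ to its first node. All images lie among the $n$ nodes other than $p_0$. Two teams have the same image only if they are $\{c_1,\dots,c_i\}\in\mathcal L$ and $\{c_{i+1},\dots,c_k\}\in\mathcal R$. The condition $C\subseteq L\cup R$ allows at most one such $i$. Hence there are at most $n+1$ teams.

For equality, take the $n$ sets $\{w_1,\dots,w_i\}$ and the set $\{w_2,\dots,w_n\}$, with larger sets ranked first and all other nonempty sets unacceptable. This firm is forked, with $\mathcal R=\{\{w_2,\dots,w_n\}\}$.

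(b) Under substitutability, every nonempty subset of a team is a team. If some team contains two workers $a,b$, then $\{a\}$ and $\{b\}$ are apart, so Step 2 gives $C=\{a,b\}$. By Steps 2 and 3, every team contains $a$ or $b$. Thus no other singleton is a team, and no other worker belongs to a team. ∎

### 5.3 Proof of Theorem 2

We use two published results.

* **(LPSX)** An integer matrix with $r$ rows and rank $r$, whose minors of order $r$ have absolute value at most $\Delta$, has at most $\frac12(r^2+r)\Delta^2$ nonzero columns that are distinct up to sign (Lee et al., 2023). The case $\Delta=1$ is due to Heller (1957).
* **(S)** If $Z$ is a largest circuit of a connected matroid $K$, then every circuit of $K/Z$ has fewer than $|Z|$ elements. This is due to Seymour; see Ding, Oporowski and Oxley (1995).

*Proof of (a).* Let $M$ be the matroid of the teams other than $C$, viewed as vectors modulo the line spanned by $C$. It has no loops, and its rank is at most $n-1$.

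We first show that its circuits have at most $2\Delta+1$ elements. Let $A_0,\dots,A_k$ be a circuit. Then $A_1,\dots,A_k,C$ are linearly independent, and

$$A_0=\sum_{i=1}^k\alpha_iA_i+\gamma C\qquad\text{with all }\alpha_i\neq0.$$

Choose $k+1$ rows on which $d=\det[A_1,\dots,A_k,C]\ne0$. By Cramer's rule, each $d\alpha_i$ is a nonzero integer. For every $\varepsilon\in\{0,1\}^k$, the number

$$\det[A_1-\varepsilon_1C,\dots,A_k-\varepsilon_kC,A_0]=d\Big(\gamma+\sum_i\alpha_i\varepsilon_i\Big)$$

is a minor of $\mathcal D_f$, up to sign. The largest and smallest of these numbers differ by $\sum_i|d\alpha_i|\ge k$. Hence $k\le2\Delta$.

Next we claim that, for $c\ge2$, a matroid of positive rank whose circuits have at most $c$ elements has a cocircuit of rank at most $c(c-1)/2$. We iterate (S), as DeVos, Kwon and Oum (2020) do to bound contraction depth.

Take a component $K$ of positive rank. If its rank is at most $c-1$, as it must be when $c=2$, any cocircuit of $K$ will do. Otherwise contract a largest circuit $Z$ of $K$. The matroid $K/Z$ has positive rank, and by (S) its circuits have at most $c-1$ elements. By induction it has a cocircuit of rank at most $(c-1)(c-2)/2$. This set is also a cocircuit of the original matroid, where its rank is larger by at most $c-1$. The claim follows.

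Thus every nonempty restriction of $M$ has a cocircuit whose teams span a subspace of $\mathbb R^W$ of dimension

$$r\le\Delta(2\Delta+1)+1\le4\Delta^2.$$

Restrict these teams to $r$ independent rows, where they remain distinct and nonzero. By (LPSX), there are at most $10\Delta^6$ of them. Deleting a cocircuit lowers the rank by one, so at most $n-1$ such deletions exhaust $M$. Counting $C$, the firm has at most $10\Delta^6(n-1)+1$ teams. ∎

*Proof of (b).* Let $\mathcal S$ be fully compared. Two workers crossing in $\mathcal S$ would give the columns $(1,1)$ and $\pm(1,-1)$. This settles the case $\Delta=1$ by Lemma 1.

Call a family *flat* if no two workers display all four membership patterns $00,01,10,11$ in it.

*Step 1: If the pairwise differences within a family have all minors at most $\delta\ge1$ in absolute value, then the family splits into at most $\delta^2$ flat families.*

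Suppose that $a,b$ display all four patterns. Then two differences restrict to $(1,1)$ and $(1,-1)$ on these rows, so $\delta\ge2$. Split the family into four classes by pattern. Differences within a class vanish on the rows $a,b$. Adding these two rows and the two columns above therefore doubles the absolute value of any nonzero minor within a class. So each class satisfies the hypothesis with $\delta/2$. Induction on the size of the family gives at most $4(\delta/2)^2=\delta^2$ flat families.

*Step 2: A flat family $\mathcal K\subseteq\mathcal S$ is a union of at most $2\Delta$ tree families.*

Flatness says that the sets $\{A\in\mathcal K:w\in A\}$ are cross-free. By the tree representation of cross-free families (Edmonds and Giles, 1977), there is a directed tree with one arc for each worker, and a node $\pi(A)$ for each $A\in\mathcal K$, such that $w\in A$ exactly when $\pi(A)$ lies on the head side of arc $w$.

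Fix a node $u$, and consider the members that can be reached from $u$ by directed paths. Each consists of a common set of workers together with the arcs of its path from $u$. These members form a tree family.

Let $Z_A$ be the set of nodes from which $\pi(A)$ can be reached. It is a subtree that no arc enters. For subtrees of a tree, the least number of nodes meeting all of them equals the largest number $k$ that are pairwise disjoint. To see this, root the tree, select a subtree whose top node is deepest, discard all subtrees containing that node, and repeat. Hence $\mathcal K$ is a union of $k$ tree families. It remains to show that $k\le2\Delta$, and we may assume $k\ge2$.

Take pairwise disjoint subtrees $Z_{A_1},\dots,Z_{A_k}$ and contract them to nodes $z_1,\dots,z_k$. Contract each component of the remainder to a node, called a junction. Every arc now runs from some $z_i$ to a junction. Contract each junction that is a leaf into its neighbor.

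Color each $z_i$ by the parity of the number of junctions between it and $z_1$. Every remaining junction has neighbors of both colors. Fix a color used at most $k/2$ times, and contract each junction into a neighbor of that color. We obtain a directed tree on $z_1,\dots,z_k$ with $\sigma\ge k/2$ sources, that is, nodes of indegree zero.

Let $x_i$ be the restriction of $A_i$ to the $k-1$ surviving arcs. Along each arc, the vector at the head minus the vector at the tail is the unit vector of that arc. Thus $x_1,\dots,x_k$ form an affine basis of the lattice $\mathbb Z^{k-1}$. Moreover,

$$\sum_i\big(1-\operatorname{indeg}z_i\big)=1,\qquad \sum_i\big(1-\operatorname{indeg}z_i\big)x_i=\mathbf 0.$$

The second identity holds because the indegrees on the head side of any arc add up to the number of nodes on that side.

Let $\varphi$ be the affine function with $\varphi(x_i)=1$ at sources and $\varphi(x_i)=0$ at all other nodes. The identities give $\varphi(\mathbf 0)=\sigma$. Fix a source $z_s$ and a nonsource $z_t$. Consider the $k-2$ vectors $x_i-x_s$ for the other sources and $x_j-x_t$ for the other nonsources. Together with $x_s-x_t$, they form a lattice basis.

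The linear part of $\varphi$ vanishes on these $k-2$ vectors. It equals $1$ on $x_s-x_t$ and $-\sigma$ on $x_t$. Replacing $x_s-x_t$ by $x_t$ therefore gives determinant $\pm\sigma$. Up to sign, this is a minor of $\mathcal D$. Hence $k\le2\sigma\le2\Delta$.

Steps 1 and 2 give at most $2\Delta^3$ tree families. ∎

*A lower bound.* Take $\mathcal S=\{W\setminus\{w\}:w\in W\}$ with $n\ge3$, and one firm for each pair of members, having just these two teams. Any three members make two workers cross, so at least $n/2$ tree families are needed.

The columns of $\mathcal D$ have the forms $\mathbf 1-\mathbf e_i$ and $\mathbf e_j-\mathbf e_i$. Let $N$ have the corresponding columns $\mathbf e_i$ and $\mathbf e_i-\mathbf e_j$, and let $y$ be the sum of its rows $N_w$. Then row $w$ of $\mathcal D$ is $y-N_w$. Appending the row $-y$ to $N$ gives the incidence matrix of a directed graph, which is totally unimodular. By multilinearity in the rows, every minor of $\mathcal D$ has absolute value at most $\Delta=n+1$.

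### 5.4 Proof of Theorem 3

*(a)* We first use the column subtraction from H23's existence proof. Take a square submatrix of the incidence matrix of $H$. If a firm's row in it is zero, so is the determinant. Otherwise subtract one of that firm's columns from its other columns, and expand along the row.

After doing this for every firm row, only worker rows remain. Each remaining column is the restriction of a team or of a difference between two teams of a tree firm. Any two teams of a tree firm are compared, so these vectors belong to $\mathcal D$ up to sign. The determinant is therefore $0$ or $\pm1$.

For the correspondence, note that *two compared teams of a forked firm intersect*. Indeed, they lie together in $\mathcal L\cup\{C\}$ or in $\mathcal R\cup\{C\}$, so their intersections with $C$ are nested. These intersections are nonempty, because $C\subseteq L\cup R$ and no team in a wing contains $C$.

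Let $X$ be stable in $H$. If $X$ contained two edges of a forked firm $f$, their teams would be disjoint and hence in opposite wings. They would cover $C$, and $e(f,C)$ would block $X$. So $X$ contains at most one edge of each firm and defines an individually rational matching $\mu$. If $(f,S)$ blocked $\mu$, then $e(f,Ch_f(S))$ would block $X$ by the tie-breaking rule. Thus $\mu$ is stable.

Conversely, let $\mu$ be stable, and suppose that $e(f,A)$ blocks the corresponding set of edges. All workers of $A$ weakly prefer $f$ to their assignments. Stability then gives $Ch_f(A\cup\mu(f))=\mu(f)$. Hence $\mu(f)\rhd A$ and $\mu(f)\succ_f A$.

If $f$ is a tree firm, then $f$ itself rejects the edge. If $f$ is forked, a worker in $A\cap\mu(f)$ rejects it. Either case is a contradiction.

*(b)* Compute $\mathcal D$ by Lemma 2(a) and find a representing tree. Each team is a nonnegative column, hence a directed path. Let the teams $A_i$ of a tree firm $f$ run from $s_i$ to $t_i$.

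The node-arc incidence matrix maps a path from $s$ to $t$ to $\mathbf e_t-\mathbf e_s$. It therefore maps $A_i-A_j$ to

$$\mathbf e_{t_i}-\mathbf e_{s_i}-\mathbf e_{t_j}+\mathbf e_{s_j}.$$

Since $A_i-A_j$ is itself a signed path, we must have $s_i=s_j$ or $t_i=t_j$. Thus the pairs $(s_i,t_i)$ are pairwise adjacent edges in the bipartite graph of starts and ends, and so they form a star. In other words, all teams of $f$ have the same start $s$, or all have the same end $t$.

Add a pendant arc for agent $f$, entering $s$ in the first case and leaving $t$ in the second. After doing this for every tree firm, each edge of $H$ is a directed path. Parallel edges can be distinguished by extending each with a private pendant arc, which does not affect stability.

Chandrasekaran and Kalathur (2026) find a stable matching in polynomial time in any hypergraph market whose incidence matrix is a network matrix. Part (a) converts it into a stable matching of the original market.

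*(c)* Let $f$ be a tree firm with $n$ teams. In the tree of Section 5.2, its teams and $\emptyset$ are the paths from $p_0$ to all $n+1$ nodes. They are pairwise compared, so $\mathcal D_f$ contains all $n(n+1)/2$ path vectors up to sign. By (LPSX) with $\Delta=1$, the matrix $\mathcal D$ has no further columns up to sign. It is therefore a network matrix. ∎

### 5.5 Proof of Theorem 4

*(a)* Form a hypergraph market whose agents are all workers and all firms, with their given preferences. It has an edge $A\cup\{f\}$ for each pair $(f,A)$ that every worker in $A$ prefers to unemployment. Its stable matchings are exactly the matchings that are stable with colleagues. Let

$$P=\Big\{x\ge0:\ \sum_{e\ni v}x_e\le1\text{ for every agent }v\Big\}.$$

By Scarf's lemma, $P$ has a vertex $x$ with the following property (Scarf, 1967; Aharoni and Fleiner, 2003). Every edge $e$ contains an agent whose constraint is tight and who weakly prefers each of her edges in the support of $x$ to $e$. If $x$ is integral, it is a stable matching. It therefore suffices to show that $P$ is integral.

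Let $f$ be a forked firm. Choose $L\in\mathcal L$ and $R\in\mathcal R$ whose intersections with $C$ are smallest in their wings. Since $f$ is not split, there is a worker in $L\cap R\subseteq C$. Intersections with $C$ are nested within each wing, so she belongs to every team of $f$. Her constraint therefore implies the constraint of $f$.

We may thus delete the rows of all forked firms without changing $P$. The remaining matrix is totally unimodular by the first argument in Section 5.4. Hence $P$ is integral.

*(b)* Let $L$ and $R$ be disjoint teams in opposite wings, named so that $L\succ_f R$. Add a firm $g$ whose only team is $C$. Since $C\in\mathcal D_f$, we have $\mathcal D=\mathcal D_f$.

Let the pairs $(f,L)$, $(f,R)$ and $(g,C)$ be acceptable to their workers, and let all other pairs be unacceptable. Workers in $C\cap L$ prefer $(g,C)$ to $(f,L)$. Workers in $C\cap R$ prefer $(f,R)$ to $(g,C)$.

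Any two of these three pairs share a firm or a worker, so a stable matching could use at most one of them. The empty matching is blocked by each. The pair $(f,R)$ is blocked by $(f,L)$, which is blocked by $(g,C)$, which is blocked by $(f,R)$. Hence no matching is stable with colleagues. ∎

## References

Aharoni, R. and T. Fleiner (2003). On a lemma of Scarf. *Journal of Combinatorial Theory, Series B* 87.

Baldwin, E. and P. Klemperer (2019). Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica* 87.

Biró, P., G. Csáji and I. Schlotter (2025). Stable hypergraph matching in unimodular hypergraphs. *Proceedings of ICALP 2025*.

Chandrasekaran, K. and K. Kalathur (2026). Polynomial-time stable matching in network hypergraphs. arXiv:2608.24728.

Csáji, G. (2026). Finding integral stable matchings is PPAD-complete: unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs. arXiv:2611.28976.

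DeVos, M., O. Kwon and S. Oum (2020). Branch-depth: generalizing tree-depth of graphs. *European Journal of Combinatorics* 90.

Ding, G., B. Oporowski and J. Oxley (1995). On infinite antichains of matroids. *Journal of Combinatorial Theory, Series B* 63.

Echenique, F. (2012). Contracts versus salaries in matching. *American Economic Review* 102.

Echenique, F. and M. B. Yenmez (2007). A solution to matching with preferences over colleagues. *Games and Economic Behavior* 59.

Edmonds, J. and R. Giles (1977). A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics* 1.

Gale, D. and L. S. Shapley (1962). College admissions and the stability of marriage. *American Mathematical Monthly* 69.

Heller, I. (1957). On linear systems with integral valued solutions. *Pacific Journal of Mathematics* 7.

Huang, C. (2022a). Two-sided matching with firms' complementary preferences. arXiv:2205.05599.

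Huang, C. (2022b). Firm-worker hypergraphs. arXiv:2211.06887.

Huang, C. (2023). Stable matching: an integer programming approach. *Theoretical Economics* 18. arXiv:2103.03418.

Huang, C. (2023b). Concave many-to-one matching. arXiv:2309.04181.

Kominers, S. D. (2010). Matching with preferences over colleagues solves classical matching. *Games and Economic Behavior* 68.

Lee, J., J. Paat, I. Stallknecht and L. Xu (2023). Polynomial upper bounds on the number of differing columns of $\Delta$-modular integer programs. *Mathematics of Operations Research* 48.

Pycia, M. (2012). Stability and preference alignment in matching and coalition formation. *Econometrica* 80.

Scarf, H. E. (1967). The core of an $N$ person game. *Econometrica* 35.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.
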